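# Newton's Method with Squared Multipliers and Slacks Can Fail on a Set of Positive Measure for Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local part of a class of QP-free hybrid methods is Newton's method for a Kuhn-Tucker system in which both multipliers and slacks are squares. We ask whether this iteration, with full steps, exact arithmetic and no safeguards, solves strictly convex quadratic programs with nonnegativity constraints from almost every starting point. It has no attracting cycle other than the solution, and the answer is yes if the Hessian is an M-matrix. In general the answer is no: for an open set of problems, the iterates stay away from the solution for a set of starting points of positive measure. Along suitable sequences of bases the iteration imitates first-in-first-out principal pivoting, with doubly exponentially growing waiting times. We construct a positive definite problem on which this pivoting rule cycles.

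## 1. Introduction

We study the problem

$$\text{minimize }\ \tfrac12x^TMx+q^Tx\quad\text{subject to }\ x_j\ge0,\quad j\in J=\{1,\dots,m\},\tag{1.1}$$

where $M$ is symmetric positive definite. Its solution is denoted by $x^*$. With multipliers $u_j=v_j^2/2$ and slacks $t_j=y_j^2/2$, the Kuhn-Tucker conditions become

$$F(x,v,y)=(Mx+q-v^2/2,\ \ y^2/2-x,\ \ vy)=0,\tag{1.2}$$

with componentwise products. Newton's method for such systems is the local part of the hybrid methods in [7], [8] and [11]. There it is analysed near a solution and coupled with a second, globally convergent method.

It is not evident that (1.1) needs this coupling. Every real zero of $F$ is a Kuhn-Tucker point, and $F'$ is nonsingular whenever $u,t>0$. For $m=1$ the iteration is Heron's rule for a complex square root, which converges except on a line. So does the undamped method converge almost everywhere? We prove the following.

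(1) Every attracting periodic orbit is a Kuhn-Tucker point. If $M$ is an M-matrix, then $x_k\to x^*$ for almost every start (Theorems 3.4 and 3.5).

(2) Under Assumption A1 below, most starts in a certain box follow a first-in-first-out pivoting path to its end, or forever if it is infinite. The $n$-th pivot takes $L^{2^{n/r}(1+o(1))}$ iterations, where $L$ is a large parameter of the box (Theorem 3.3).

(3) For an open set of problems in some dimension, the method fails on a set of positive measure (Theorem 4.2).

(4) For some well-conditioned M-matrices, a random start is still far from $x^*$ after $k$ steps with probability at least $\exp(-k^{\alpha})$ for large $k$, where $\alpha=2^{(5-m)/2}$ (Theorem 4.3).

The closest negative results concern nonsmooth Newton methods, which can cycle on positive definite problems [1], [2]. Smooth iterations are usually shown to fail through an attracting cycle, as in [12], and statement (1) excludes this here. Our orbits instead approach a heteroclinic cycle between chaotic sets. This phenomenon is known in dynamics as cycling chaos [4], and the attraction is in the measure sense of [10]. Ding and Wright [5] study a related damped method in which only the slacks are squared. To our knowledge, the almost-everywhere question for (1.2) has not been treated.

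We need some notation. A *basis* is a set $S\subset J$. Its basic variables are $x_j$ for $j\in S$ and $(Mx+q)_j$ for $j\notin S$, and the complementary variables are nonbasic. The tableau of $S$ is

$$\text{basic}=b+A\cdot\text{nonbasic}.$$

All principal minors of $A$ are positive [3]. The point at which the nonbasic variables vanish is $x(S)$. An index $j$ is *wrong* if $b_j<0$ and *correct* if $b_j>0$.

**Assumption 1 (A1)**

There are $r\ge2$, a finite or infinite sequence of bases $S_0,S_1,\dots$ and indices $j_0,j_1,\dots$ such that:

(i) $S_{n+1}=S_n\triangle\{j_n\}$.

(ii) In $S_n$ the $r$ distinct indices in $R_n=\{j_n,\dots,j_{n+r-1}\}$ are wrong, and all others are correct.

(iii) The tableau matrices of these bases have no zero entries.

Thus the wrong indices form a queue. Each pivot removes its first member and appends one new member.

Throughout, $\log=\log_2$, and $c,C$ are positive constants depending only on $(M,q)$ and $r$. Section 2 describes the iteration, Section 3 analyses its global behaviour, and Section 4 constructs the examples.

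## 2. Algorithms

### 2.1 The iteration and its tableau form

Newton's method for (1.2) reads as follows.

**Algorithm 1**

Step 0: Choose $u_0,t_0>0$ in $R^m$ and set $k=0$.

Step 1: Solve $(M+D_k)x_{k+1}=-q$, where $D_k=\mathrm{diag}(u_{j,k}/t_{j,k})$.

Step 2: Set
$$t_{j,k+1}=\tfrac14t_{j,k}\Big(1+\frac{x_{j,k+1}}{t_{j,k}}\Big)^2,\qquad u_{j,k+1}=\tfrac14u_{j,k}\Big(1-\frac{x_{j,k+1}}{t_{j,k}}\Big)^2.$$
Increase $k$ and go to Step 1.

**Remark:** This is Algorithm 1 of [11] with exact solves and thresholds $\epsilon=\epsilon'=0$.

Given a basis $S$, put $(\xi_j,w_j)=(y_j,v_j)/\sqrt2$ for $j\in S$, and $(\xi_j,w_j)=(v_j,y_j)/\sqrt2$ otherwise. The Newton map $z^+=N(z)$, with $z=(\xi,w)$, is

$$\big(\mathrm{diag}(\xi_j^2)+A\,\mathrm{diag}(w_j^2)\big)s=b,\qquad \xi_j^+=\frac{1+s_j}2\xi_j,\qquad w_j^+=\frac{1-s_j}2w_j.\tag{2.1}$$

The value of the $j$-th basic variable at $x_{k+1}$ is $X_j=\xi_j^2s_j$. Hence $\xi_j^+=(\xi_j+X_j/\xi_j)/2$ is a Heron step towards $\sqrt{X_j}$. We call $\ell_j=-\log|w_j|$ the *depth* of $j$. A pivot on $h$ interchanges $\xi_h$ and $w_h$.

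### 2.2 The iteration on an edge

Let $h$ be wrong, and let $A',b'$ belong to $S\triangle\{h\}$. The *edge* $\{w_j=0,\ j\ne h\}$ is invariant under $N$. On it we use the classical cotangent substitution

$$\zeta=\xi_h+i\sqrt{A_{hh}}\,w_h=\sqrt{|b_h|}\cot\frac{\theta_h-iG}2.\tag{2.2}$$

At complex points we use this formula with both signs of $i$. Since $\zeta^+=(\zeta+b_h/\zeta)/2$, each step doubles $\theta_h$ and $G$.

Let $\theta_h$ and $G\ne0$ be the initial values. Then $x_{k+1}=(1-\lambda_k)x(S)+\lambda_kx(S\triangle\{h\})$, and

$$X_{j,k}=(1-\lambda_k)b_j+\lambda_kb_j'\quad(j\ne h),\qquad \lambda_k=\frac{\sinh^22^kG}{\sinh^22^kG+\sin^22^k\theta_h}.\tag{2.3}$$

For real orbits the double-angle formulas give

$$\lambda_{k+1}-\lambda_k=(1-\lambda_{k+1})\frac{\sinh^22^kG}{\cos^22^k\theta_h}\ge(1-\lambda_{k+1})4^kG^2.\tag{2.4}$$

For $j\neq h$, the error $e_k=\xi_{j,k}^2-X_{j,k}=\xi_{j,k}^2(1-s_{j,k})$ satisfies

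$$e_{k+1}=\frac{e_k^2}{4\xi_{j,k}^2}+(b_j-b_j')(\lambda_{k+1}-\lambda_k).\tag{2.5}$$

While $X_{j,k}<0$, write $\beta_k=\sqrt{-X_{j,k}}$ and $\xi_{j,k}=\beta_k\cot(\vartheta_{j,k}/2)$. Then

$$\vartheta_{j,k+1}=2\vartheta_{j,k}-i\ln\frac{1+a_ke^{-2i\vartheta_{j,k}}}{1+a_ke^{2i\vartheta_{j,k}}},\qquad a_k=\frac{\beta_k-\beta_{k+1}}{\beta_k+\beta_{k+1}}.\tag{2.6}$$

Finally, if $|X|\le C$ and $|\xi|^2+|X|\ge\nu$ with $\nu\le1$, a real or complex Heron step satisfies

$$\max(1,|\xi^+|)\ge c\nu\max(|\xi|,|\xi|^{-1}).\tag{2.7}$$

To see this, treat small, intermediate and large $|\xi|$ separately.

**Lemma 2.1.** *Let $\bar z_0,\bar z_1,\dots$ be an orbit on the edge with real $\xi_h,w_h$; its other coordinates may be complex. Put $\mu_l=\min(1,|\zeta_l|,\min_{j\ne h}|\xi_{j,l}|)$. Then $N$ and $s$ are holomorphic, with derivatives $O(\mu_l^{-3})$, within distance $c\mu_l$ of $\bar z_l$. Consequently, with $\Pi=\prod_{l<k}C\mu_l^{-3}$, the maps $N,\dots,N^k$ are holomorphic and $\Pi$-Lipschitz within distance $1/\Pi$ of $\bar z_0$.*

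Proof: In such a ball, $w_j/\xi_j$ is small for $j\ne h$. Eliminating these indices from (2.1) gives $s_h=\tilde b/(\xi_h^2+\tilde Aw_h^2)$, with $\tilde b,\tilde A$ close to $b_h,A_{hh}$. Thus $X=O(1)$, $s=O(\mu_l^{-2})$ and $N(z)-z/2=O(\mu_l^{-1})$. Cauchy's estimate and induction finish the proof.

## 3. Global Behaviour

The mechanism is as follows. A wrong index moves chaotically and loses about one unit of depth per step. The first index in the queue, of depth $T$, therefore pivots after about $T$ steps. Meanwhile each correct index gains depth about $\sum_{k<T}2(T-k)\approx T^2$. So the index that becomes wrong next is the deepest in the queue. We must show that exceptions to this pattern have summable probabilities.

**Lemma 3.1.** *Let $I$ be a real interval and $0<\eta\le|I|$. Let $\Phi$ be holomorphic, with $|\Phi|\le1$, within distance $\eta$ of $I$. Suppose $|\Phi|\ge e^{-a}$, where $a\ge1$, at some point within distance $\eta/2$ of $I$. Then, with an absolute constant $C$,*

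$$|\{x\in I:|\Phi(x)|<e^{-s}\}|\le C|I|e^{-s/D}\quad(s>0),\qquad D=ae^{C|I|/\eta}.$$

Proof: We use Cartan's estimate ([9], Chapter I, Theorem 11). If $\Psi$ is holomorphic in $|z|\le2eR$, $\Psi(0)=1$ and $0<\kappa\le3e/2$, then
$$\ln|\Psi|\ge-\big(2+\ln(3e/(2\kappa))\big)\ln\max_{|z|\le2eR}|\Psi|$$
in $|z|\le R$, outside discs whose radii sum to at most $4\kappa R$.

Take $R=\eta/20$. If $|\Phi(z_0)|\ge e^{-a}$, each disc of radius $R/4$ within distance $R$ of $z_0$ contains a point where $|\Phi|\ge e^{-Ca}$. Repeating this, we cover $I$ by $O(|I|/\eta)$ discs of radius $R$ at whose centres $|\Phi|\ge e^{-D}$. Apply the estimate once more in each disc.

Now assume A1. For large $L$ put

$$\rho=2^{1/r},\qquad\delta=(\rho-1)/10,\qquad L_n=L^{\rho^n},\qquad E_n=r(2\rho^n-1).$$

All $o(\cdot)$ terms refer to $L\to\infty$ and are uniform in $n$. Note that $E_n=o(\log L_n)$, $\rho(1-2\delta)\ge1+7\delta$ and $\rho(2-\delta)>2$.

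Let $z(\sigma)$ be a real rational function of $\sigma\in R^r$, and write $\Lambda=L_n$ and $h=j_n$. Let $Q$ be a half-open dyadic cube of side $2^{-\lceil\Lambda^{1-\delta}\rceil}$, and let $Q'\subset Q$ be a nonempty Borel set. Let $\Omega$ be the complex $2^{-\Lambda^{1-2\delta}}$-neighbourhood of $Q$. We call $(Q,Q')$ *$n$-admissible for $z$* if $z$ is holomorphic on $\Omega$ and, in the coordinates of $S_n$, the following hold.

**(H1)** For $j=j_{n+i}$ with $0\le i<r$, on $\Omega$ we have $|\log|\xi_j||\le\sqrt\Lambda$ and $|\log(\ell_j/L_{n+i})|\le E_{n+i}-i$. The ratio of any two values of $w_j$ on $\Omega$ is within $1/2$ of $1$.

**(H2)** $|\det(\partial\xi_j/\partial\sigma)_{j\in R_n}|\ge1$ at some point of $Q$.

**(H3)** For $j\notin R_n$, on $\Omega$ we have $|\xi_j^2-b_j|\le|w_h|^{1/2}$ and $\ell_j\ge\ell_h\log\Lambda$.

**(H4)** For $j\notin R_n$ and $\sigma\in Q'$, the $w_j$-component $\tilde w_j$ of $N^3z$ satisfies $|\tilde w_j(\sigma)|\ge2^{-\Lambda^{2-\delta}}$. Within complex distance $2^{-\Lambda^{1+2\delta}}$ of $\sigma$ it is holomorphic and $|\tilde w_j/\tilde w_j(\sigma)-1|\le1/2$.

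**Lemma 3.2.** *Let $L$ be large, let $(Q,Q')$ be $n$-admissible for $z$, and let $S_{n+1}$ exist. Put $W=\lceil(\log\log\Lambda)^{1/3}\rceil$. Then there are $k^*=\Lambda^{1+o(1)}$ and $(n+1)$-admissible pairs $(Q_i,Q_i')$ for $N^{k^*}z$, with disjoint $Q_i\subset Q$ and $Q_i'\subset Q'$, such that*

$$\Big|Q'\setminus\bigcup_iQ_i'\Big|\le C2^{-W/2}|Q|.$$

*For $\sigma\in\bigcup_i Q_i'$, the points $x_1,\dots,x_{k^*}$ generated from $z(\sigma)$ lie within $o(1)$ of the segment $[x(S_n),x(S_{n+1})]$.*

Proof: Put $g=j_{n+1}$, $f=j_{n+r}$ and $\Lambda'=L_{n+1}$. Call the indices in $R_n\setminus\{h\}$ *waiting*. The words correct and wrong refer to $S_n$. By A1(iii), $b_j'\ne b_j$ for $j\ne h$.

**(1) Coordinates.** Replace $w_j$ by zero in $z(\sigma)$ for all $j\ne h$. The orbit of the resulting point is the *model orbit*, and Section 2.2 applies to it. Put $\theta_j=\vartheta_{j,0}$ for waiting $j$, and $\theta=(\theta_j)_{j\in R_n}$.

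Within distance $2^{-2\Lambda^{1-2\delta}}$ of $Q$, (H1) and Cauchy's estimate show that $\ln\xi_j$ and $\ln w_j$ oscillate by $o(1)$ for $j\in R_n$. Hence $\theta_j=2\,\mathrm{arccot}(\xi_j/\sqrt{|b_j|})+O(w_h)$, and $\ln G$ oscillates by $o(1)$. Moreover $|G|\asymp2^{-T}$ for an integer
$$T=\ell_h+O(\sqrt\Lambda)=\Lambda^{1+o(1)}.$$

By (H2), the first two derivatives of $\sigma\mapsto\theta$ and the inverse of its Jacobian are $2^{O(\Lambda^{1-2\delta})}$. So this map is nearly affine within distance $2^{-\Lambda^{1-3\delta/2}}$ of $Q$. Up to a fraction $O(2^{-\Lambda^{1-\delta}})$, its image $\theta(Q)$ is tiled by cubes of side $\varsigma=2^{-3\Lambda^{1-\delta}}$.

We may therefore take $\theta$ uniformly distributed in one such cube. The initial point is holomorphic in $\theta$ within distance $\varsigma$ of that cube. Within half that distance, $\ln G$ and the correct $\xi_{j,0}$ have derivatives $O(1/\varsigma)=2^{o(T)}$. Put

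$$K=\lceil\log^2\Lambda\rceil,\qquad k_0=T-K,\qquad k^*=T+K,\qquad\epsilon_k=T^{-3}\min(1,2^k\varsigma).$$

**(2) Waiting and correct indices in the model.** We claim that, except with probability $O(1/T)$,

$$|\sin2^k\theta_h|\ge\epsilon_k,\qquad|\sin\vartheta_{j,k}|\ge\epsilon_k\qquad(j\text{ waiting},\ k\le k^*+3),\tag{3.1}$$

$$|(1-\lambda_k)A_{jg}+\lambda_kA'_{jg}|\ge T^{-4}\qquad(j\ne h,\ k_0\le k\le k^*+3).\tag{3.2}$$

The claim about $\theta_h$ is immediate. Given that inequality, (2.3) yields the partial derivative bounds
$$|\partial\lambda_k/\partial\ln G|\le4^{k-T}2^{o(T)},\qquad|\partial\lambda_k/\partial\theta_h|\le2^{k+o(T)}.$$
For waiting $j$ we have $\beta_k\asymp1$, and $\sum|a_k|=O(1)$ because $\lambda_k$ is monotone. Differentiating (2.6) gives, for waiting $j$ and $l$,

$$\frac{\partial\vartheta_{j,k}}{\partial\theta_l}=2^k\big(\gamma_{jk}\delta_{jl}+O(2^{-T+o(T)})\big),\quad\gamma_{jk}\asymp1,\qquad\Big|\frac{\partial\vartheta_{j,k}}{\partial\theta_h}\Big|\le2^{k+o(T)}.\tag{3.3}$$

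Varying $\theta_j$ alone shows that each remaining inequality in (3.1) fails with probability $O(T^{-3})$.

The affine function of $\lambda_k$ in (3.2) is nonzero at $0$ and $1$. On one period of $2^k\theta_h$, the quantity $\sinh^22^kG$ is constant up to relative error $2^{-T/2}$. Failure of (3.2) thus confines $\sin^22^k\theta_h$ to intervals of length $O(T^{-4})$, which has probability $O(T^{-2})$ for each $k$. This proves the claim.

From (3.1),
$$\lambda_k\le C4^{k-T}\epsilon_k^{-2}\le2^{3(k-T)/2}\qquad(k\le k_0).\tag{3.4}$$
For correct $j$, (H3) gives $|e_0|\le2^{-T/2+o(T)}$. By induction in (2.5), $|e_k|\le C2^{3(k-T)/2}$ for $2\le k\le k_0$. The quadratic term in (2.5) is then negligible compared with (2.4), so

$$c4^{k-T}\le|1-s_{j,k}|\le C4^{k-T}\epsilon_k^{-2}\qquad(j\text{ correct},\ 3\le k\le k_0).\tag{3.5}$$

For $j=f$, both terms in (2.5) are nonnegative, and $e_k\ge-X_{f,k}\ge c$ when $\lambda_k$ is near $1$. Hence

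$$1-s_{f,k}\ge c4^{-T}\qquad(k\ge1).\tag{3.6}$$

For the other correct indices, $X_{j,k}$ stays in a compact positive interval, so $|\xi_{j,k}|\asymp1$.

**(3) The new wrong index.** We show that, except with probability $O(2^{-W/2})$,

$$|\partial\vartheta_{f,k^*}/\partial\theta_h|\ge2^{T-o(T)},\qquad|\xi_{f,k^*+3}|\le2^{O(\sqrt T)}.\tag{3.7}$$

Fix the waiting angles, and put $k_1=T-W$ and $k_2=T+W$. On one period, use the variable $\phi=2^{k_1}\theta_h\bmod\pi$ and restrict it to $I=[2^{-W/2},\pi-2^{-W/2}]$. This restriction, and the omission of incomplete periods, cost probability $O(2^{-W/2})$.

For complex $\phi$ within $2^{-W/2-1}$ of $I$, we have $|\sin2^k\theta_h|\ge c2^{k-k_1-W/2}$ for $k\le k_1$. Thus $|\lambda_k|\le C2^{-W}$ for these $k$, and $\xi_{f,k}^2=b_f+O(2^{-W})$ for $k\le k_1+1$.

For real $\phi\in I$ and $k_1\le k\le k_2$ we have
$$\xi_{f,k}^2+|X_{f,k}|\ge c16^{-(k-k_1)}.\tag{3.8}$$
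Indeed, $|\xi^+|\ge|\xi|/4$ as long as $X\ge-\xi^2/2$. Once this fails, $|X|$ never decreases again.

By (3.8), each of these $2W$ Heron steps has Lipschitz constant $2^{O(W)}$ in $(\xi,X)$, using the chordal metric for $\xi$. The derivatives of $\lambda_k$ in $\phi$ are also $2^{O(W)}$. Hence, within distance $\eta=2^{-CW^2}$ of $I$, the angle $\vartheta_{f,k_2}$ is holomorphic and has imaginary part at most $1$ in modulus.

On this neighbourhood, (2.3) gives $|a_k|\le\exp(-10\cdot2^{k-k_2})$ for $k\ge k_2$. Induction in (2.6) shows that
$$\Theta_k=2^{k_2-k}\vartheta_{f,k}$$
is holomorphic there and satisfies $|\Theta_k-\vartheta_{f,k_2}|\le1$. So $|\mathrm{Im}\,\Theta_k|\le2$, and $\Theta_k'=O(1/\eta)$ within distance $\eta/2$ of $I$.

Next we show that $\Theta_k$ is far from constant. Let $\phi$ run through $[\pi/2,\pi/2+c_02^{-W}]$, with $c_0$ a small constant. Then $1-\lambda_{k_1+1}$ runs from $0$ to a value comparable with $c_0^2$. Hence $X_{f,k}\le b_f'/2$ for all $k>k_1$, and $\vartheta_{f,k_1+1}$ changes by at least a positive constant. By (2.4), $a_k=O(2^{-W})$ during the next $W/2$ steps. The later correction terms in (2.6) are bounded by $\pi$. Therefore, up to an additive constant,
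$$\Theta_k=2^{2W-1}\big(\vartheta_{f,k_1+1}+O(2^{-W/2})\big).$$
Thus $\Theta_k$ oscillates by at least $c4^W$ on $I$.

Apply Lemma 3.1, after normalization, to $\Theta_{k^*}'$. Apply it also to $\Theta_{k^*+3}-\gamma$ for the $2^{O(K)}$ values $\gamma\in2\pi2^{k_2-k^*-3}\mathbb Z$ within distance $1$ of $\Theta_{k^*+3}(I)$. Here $D=\exp(2^{O(W^2)})=T^{o(1)}$. So all these functions have modulus at least $2^{-\sqrt T}$ outside a set of measure $\exp(-T^{1/2-o(1)})$. This proves (3.7).

**(4) Comparison with the true orbit.** Call $\theta$ *good* if it satisfies (3.1), (3.2), (3.7) and the restriction in (3). Apply (2.7) to $\zeta$ and to $\xi_j$ for $j\in R_{n+1}$, using (3.8) for $f$. At a good point this gives

$$\prod_{k\le k^*+2}\mu_k\ge2^{-O(T)},\qquad|\log|\xi_{f,k}||=O(\sqrt T)\quad(k\le k^*+2).$$

The true and model starting points differ by at most $2^{-(T/2)\log\Lambda}$. By Lemma 2.1, on a complex parameter ball of radius $2^{-CT}$ the true orbit is holomorphic and $2^{O(T)}$-Lipschitz up to time $k^*+3$. It differs from the model by at most $2^{-(T/3)\log\Lambda}$, and so do its derivatives and the vectors $s$. This proves the assertion about the segment. It also shows that (3.5) and (3.6) hold for the true orbit.

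We need a sharper estimate for one kind of perturbation.

**(S)** Start from the model orbit of a good point, but allow other waiting angles with $\mathrm{Im}\,\theta_j=O(2^{-k_0})$. Let $k_0<k\le k^*+2$. Suppose that $|\log|\xi_{j,l}||=o(T)$ for waiting $j$ and $l<k$, and that $\sum_{k_0\le l<k}|\log\mu_l|=o(T)$. Keep $\theta$ fixed, and change $\ln G$ and the correct $\xi_{j,0}$ by at most $\Delta\le2^{-T/2}$. Then the model orbit up to time $k$ changes by at most $2^{o(T)}\Delta$.

To prove (S), let $\ln G$ and the correct $\xi_{j,0}$ range over small complex discs of fixed radius. Up to time $k_0$, (3.4) persists up to a constant factor. So the correct $\xi_j$ stay near $\pm\sqrt{b_j}$, and (2.6) gives $\vartheta_{j,l}=2^l\theta_j+o(1)$ for waiting $j$. By Cauchy's estimate these quantities change by $O(\Delta)$. Converting angles to $\xi$, and using (2.2) for $h$, costs a factor $2^{o(T)}$. The remaining steps cost another factor $2^{o(T)}$ by Lemma 2.1.

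Now consider the Jacobian of $(\vartheta_{j,k^*})_{j\in R_{n+1}}$ with respect to $\theta$, pairing row $f$ with column $h$. By (3.3) and (3.7), its diagonal entries have modulus $2^{T+o(T)}$, and no entry is larger than this order. By (3.3) and (S), the off-diagonal entries outside column $h$ are at most $2^{o(T)}$. Its determinant therefore has modulus at least $2^{rT-o(T)}$.

We have $|\partial\xi_j/\partial\vartheta_j|\ge c$, and the derivatives of $\beta_{k^*}$ are at most $2^{O(T)}e^{-c2^K}$, which is negligible. Passing to the true orbit and to $\sigma$, we obtain at every good point

$$|\det(\partial\xi_{j,k^*}/\partial\sigma)_{j\in R_{n+1}}|\ge1.\tag{3.9}$$

**(5) No index becomes too deep.** Put $H=\sqrt{\log\Lambda}$. We show that, after discarding good points of probability $O(Ke^{-H})$, the true orbit satisfies

$$|1\pm s_{j,k}|\ge2^{-(\Lambda')^{1+\delta}}\qquad(j\notin R_{n+1},\ k_0<k\le k^*+2).\tag{3.10}$$

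Fix $k$ and a good point $\theta^*$. We vary only $\theta_g$. Freeze the model orbit of $\theta^*$ in all indices except $g$. Set $\xi_{g,k-1}=\pm e^\psi$, with the sign of the reference orbit and $|\mathrm{Im}\,\psi|<\pi/4$. Pull this value back to time $0$ along the branches
$$\xi=\xi^+\pm\sqrt{(\xi^+)^2+\beta_l^2}$$
followed by the reference orbit. These branches preserve the double sector $|\arg(\pm\xi)|<\pi/4$, on which $|d\ln\xi/d\ln\xi^+|\le1$. We obtain a holomorphic function $\theta_g(\psi)$ and a *frozen orbit* for each $\psi$.

The real $\psi$-axis maps onto an interval $I^*\ni\theta_g^*$ of length comparable with $2^{-k}$, and $d\theta_g/d\psi=O(2^{-k})$ on it. The part with $|\psi|>H$ has relative length $O(e^{-H})$.

Now let $|\mathrm{Re}\,\psi|\le H+1$. For $l<k$, the value $\ln\xi_{g,l}$ is within $O(\log T)$ of its reference value. The angle of a point in one sector ranges over a bounded set, so (2.6) and (3.4) give $\theta_g(\psi)-\theta_g^*=O(2^{-k_0})$. Hence $\ln G$ and the correct $\xi_{j,0}$ at this parameter differ from their frozen values by $O(2^{-k_0}/\varsigma)$. By (S), (2.7) and Lemma 2.1, the true orbit is holomorphic in $\psi$ and within $2^{-T/2}$ of the frozen orbit up to time $k$.

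In the double sector, $|1+\beta_l^2/\xi^2|\ge1$. Thus each earlier step multiplies $|w_g|$ by at least $1/3$, and
$$|w_{g,k}|\ge2^{-(\Lambda')^{1+o(1)}}.$$

At time $k$, eliminate all indices other than $g$ from (2.1). This gives
$$s_g=\frac{\hat b}{\xi_g^2+\hat aw_g^2},\qquad s_j=s_j^0-\gamma_jw_g^2s_g,$$
where $\hat a,\hat b,s_j^0,\gamma_j$ do not involve $\xi_g,w_g$. Their frozen values satisfy $\hat b=X_{g,k}$, $\gamma_h=A_{hg}/|\zeta_k|^2$ and
$$\gamma_j=\big((1-\lambda_k)A_{jg}+\lambda_kA_{jg}'\big)/\xi_{j,k}^2\qquad(j\ne h).$$
By (3.1) and (3.2), $|\gamma_j\hat b|\ge T^{-7}$ for $j\notin R_{n+1}$, also on the true orbit.

The function
$$\Phi(\psi)=(\xi_g^2+\hat aw_g^2)(1\pm s_j)$$
is therefore holomorphic and bounded by $T^{O(1)}$. The frozen $\xi_{g,k}$ vanishes at $\psi=\ln\beta_{k-1}$. By Rouché's theorem, the first factor of $\Phi$ vanishes at a nearby point, and there
$$|\Phi|=|\gamma_j\hat bw_g^2|\ge2^{-(\Lambda')^{1+o(1)}}.$$
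Lemma 3.1 on $[-H,H]$ has $D=(\Lambda')^{1+o(1)}$. So (3.10) fails at time $k$ on a fraction $O(e^{-H})$ of $I^*$.

On each line parallel to the $\theta_g$-axis, any compact set of good points is covered by such intervals with overlap at most two. Integrating and summing over $k$ proves the claim.

**(6) The new pairs.** Subdivide $Q$ into dyadic cubes of the size required at stage $n+1$. Keep those that contain a good point of $Q'$ satisfying (3.10), and let $Q_i'$ be the set of these points in $Q_i$. The total loss is $O(2^{-W/2})|Q|$.

The new neighbourhood $\Omega_i$ lies within $2^{-\Lambda^{1+6\delta}}$ of such a point. By (4), the orbit and the vectors $s$ vary by at most $2^{-\Lambda^{1+5\delta}}$ on $\Omega_i$. Condition (H2) is (3.9). We check the others.

*(H1).* The bounds on $\xi_j$ follow from (3.1) and (4). For waiting $j$, the factors $(1-s_{j,k})/2$ lie between $1/3$ and $C\mu_k^{-2}$. So the depth changes by $O(T)$, which the extra unit of tolerance in (H1) absorbs.

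For $f$, (H4), (3.5) and (3.6) give the final depth
$$\ell_f=O(\Lambda^{2-\delta})+\sum_{k=3}^{k_0}2(T-k)+O(T\log T+\log^2\varsigma+KT)=(1+o(1))T^2.$$
This is as required, since $L_{n+r}=L_n^2$ and $E_{n+r}-(r-1)=2E_n+1$.

For $j\in R_{n+1}$, all these factors are at least $c4^{-T}$, so their product has relative oscillation $o(1)$ on $\Omega_i$. The same holds for $w_{j,0}$ when $j$ is waiting, and for $w_{f,3}$, by the old (H1), (H4) and the Schwarz lemma.

*(H3).* Use the coordinates of $S_{n+1}$. Let $\Delta_k$ be the largest distance of $(\xi_j,w_j)$ from $(\pm\sqrt{b_j'},0)$ over $j\notin R_{n+1}$. The model gives $\Delta_k=o(1)$ for $k\ge T+K/4$. For these $k$, (2.1) yields
$$\Delta_{k+1}\le C\Delta_k^2+C\max_{j\in R_{n+1}}|w_j/\xi_j|^2\le C\Delta_k^2+2^{-3\ell_g/2},$$
where $\ell_g$ is the final depth of $g$. Since $2^{K/4}\gg\ell_g$, we have $\Delta_k\le2^{-\ell_g}$ and $|1-s_{j,k}|\le C2^{-\ell_g}$ for $k\ge T+K/2$. Every $j\notin R_{n+1}$ therefore ends with depth at least $K\ell_g/3\ge\ell_g\log\Lambda'$.

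*(H4).* Return to the coordinates of $S_n$. For $j\notin R_{n+1}$ with $j\ne h$, multiply $w_{j,3}$ by the factors bounded in (3.5) and (3.10). For $j=h$, start from $|\xi_{h,k_0+1}|\ge cT^{-3}$ and use (3.10). The depth at time $k^*+3$ is at most
$$\Lambda^{2-\delta}+2T^2+3K(\Lambda')^{1+\delta}\le(\Lambda')^{2-\delta}.$$
Each factor is $2^{O(T)}$-Lipschitz and has modulus at least $2^{-(\Lambda')^{1+\delta}-1}$. Hence the product has relative oscillation $o(1)$ within distance $2^{-(\Lambda')^{1+2\delta}}$. The lemma is proved.

Fix a large integer $C_0$. In the coordinates of $S_0$, with all roots positive, define the box $B_L$ by

$$\begin{aligned}&C_0\le\xi_j\le C_0+1,&&L_i\le\ell_j\le L_i+1&&(j=j_i,\ 0\le i<r),\\&|\xi_j^2-b_j|\le2^{-3L},&&L_1\le\ell_j\le L_1+1&&(j\notin R_0).\end{aligned}$$

**Theorem 3.3.** *Let A1 hold. For all starts in $B_L$ outside a subset of relative measure $o(1)$, there are times $0=\tau_0<\tau_1<\cdots$, one for each basis of the sequence, such that*

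$$\tau_{n+1}-\tau_n=L^{2^{n/r}(1+o(1))}.$$

*For $\tau_n\le k<\tau_{n+1}$, we have $u_k,t_k>0$, and $x_{k+1}$ is within $o(1)$ of $[x(S_n),x(S_{n+1})]$. These iterates satisfy $\|x_{k+1}-x^*\|\ge c$.*

Proof: Take $\sigma=(\xi_j)_{j\in R_0}$ and fix the other coordinates. Partition the $\sigma$-cube into dyadic cubes $Q$ of the size required at stage $0$.

Each $(Q,Q)$ is $0$-admissible. Conditions (H1)–(H3) are immediate. For large $C_0$, the wrong $\xi_j$ stay away from zero during the first three steps. Then (2.4), (2.5) and Lemma 2.1 give $|1-s_{j,k}|\asymp4^{-L}$ for correct $j$ and $k=0,1,2$, with bounded derivatives. This gives (H4).

Apply Lemma 3.2 repeatedly. The cubes at each stage are disjoint, so the total measure lost is at most
$$C\sum_{n\ge0}2^{-\frac12(\log\log L+n/r)^{1/3}}=o(1).$$
Fubini's theorem gives the assertion for $B_L$.

At each $\tau_n$, all coordinates of $z$ are nonzero. By (2.1) a zero coordinate remains zero, so $u_k,t_k>0$ throughout. Finally, the basic variable with index $j_{n+1}$ is at most $-c$ on the $n$-th segment, whereas it is nonnegative at $x^*$.

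The next theorem shows that the method cannot fail in the usual way. A periodic orbit is called *attracting* if the derivative of its return map has spectral radius less than one.

**Theorem 3.4.** *For every problem (1.1), each attracting real periodic orbit of $N$ is a Kuhn-Tucker point.*

Proof: Along a periodic orbit, each coordinate vanishes always or never. Choose a basis in which the vanishing coordinates are the $w_j$ with $j\notin I$, for some $I\subset J$. On the invariant subspace where they vanish, the indices in $I$ follow (2.1) with data $(A_{II},b_I)$. This subsystem also has an attracting orbit.

Suppose $I\ne\emptyset$. The subsystem is Newton's method for $\tilde F=(\xi^2-A_{II}w^2-b_I,\ \xi w)$, and $\det\tilde F'=2^{|I|}p$, where
$$p(z)=\sum_{I'\subset I}\det A_{I'I'}\prod_{j\in I'}w_j^2\prod_{j\in I\setminus I'}\xi_j^2.$$
Since $\tilde F'$ is linear in $z$, we have $\det N'(z)=p(z-z^+)/p(z)$. All coefficients of $p$ are positive, so the Cauchy-Schwarz inequality gives
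$$p(z^+)\,p(z-z^+)\ge p(z)^2\prod_{j\in I}\Big(\frac{1-s_j^2}4\Big)^2=p(z)^2\prod_{j\in I}\Big(\frac{\xi_j^+w_j^+}{\xi_jw_j}\Big)^2.$$
The product of $\det N'$ over a period is therefore at least one, a contradiction.

Thus $I=\emptyset$, and each $\xi_j$ follows Heron's rule for $b_j$. This rule doubles an angle if $b_j<0$ and halves $\xi_j$ if $b_j=0$. Hence $b_j>0$ and $\xi_j^2=b_j$ for all $j$.

The monotonicity argument in the next proof parallels the one for active-set methods in [6].

**Theorem 3.5.** *If the off-diagonal entries of $M$ are nonpositive, then $x_k\to x^*$ for almost every $(u_0,t_0)>0$.*

Proof: The iterates stay positive unless $x_{j,k+1}/t_{j,k}=\pm1$ for some $j,k$. This ratio is a rational function of the start, and it tends to zero when the start is scaled to infinity. So the exceptional starts form a null set.

Step 2 of Algorithm 1 gives $(D_k-D_{k+1})x_{k+1}\ge0$. Since
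$$(M+D_{k+1})(x_{k+2}-x_{k+1})=(D_k-D_{k+1})x_{k+1}$$
and $(M+D_{k+1})^{-1}\ge0$, the sequence $x_k$ is nondecreasing. It is bounded by $\|M^{-1}\|\|q\|$ in norm, so it has a limit $\bar x$. Put $\bar u=M\bar x+q=-\lim D_kx_{k+1}$. Then $\bar x_j\bar u_j\le0$.

Heron's rule with targets tending to a positive limit converges to the square root of that limit, up to sign. If $\bar x_j<0$, then $D_{j,k}$ increases, so $\bar u_j>0$ and $u_{j,k}\to\bar u_j$. Hence $x_{j,k+1}/t_{j,k}\to-1$ and $D_{j,k}\to\infty$. This contradicts the finiteness of $\bar u_j$.

If $\bar u_j<0$, then $\bar x_j>0$ and $t_{j,k}\to\bar x_j$. Hence $x_{j,k+1}/t_{j,k}\to1$ and $D_{j,k}\to0$, which contradicts $\bar u_j\neq0$. Thus $\bar x$ and $\bar u$ are nonnegative and complementary.

## 4. Examples of Failure and Slow Convergence

We first show that first-in-first-out pivoting can cycle without ties on a symmetric positive definite problem. The idea is to let a wave of pivots travel around two rings of variables, with primal and dual roles interchanged on the second ring.

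**Lemma 4.1.** *There is a problem (1.1) with an infinite periodic sequence of bases satisfying A1(i) and A1(ii).*

Proof: **(1) The wave.** Let $p>8$ be an integer and $\omega=\pi/p$. We use right-continuous functions of period $2p$. Let $\chi$ be the indicator of $[3,8)$, and put

$$\psi_0(\tau)=\cos\omega(\tau-\tfrac52)-\cos\tfrac{5\omega}2,$$
$$(\Gamma\psi)(\tau)=\psi(\tau-2)+\psi(\tau+2)-\psi(\tau-8)-\psi(\tau+8).$$

The function $\psi_0$ is positive on $(0,5)$ and negative on $(5,2p)$. So $\chi\psi_0$ jumps upward at $3$ and $8$. Consequently $-\Gamma(\chi\psi_0)$ jumps upward at $0$ and downward at $5$. Choose $\phi\in\mathrm{span}\{1,\cos\omega\tau,\sin\omega\tau\}$ so that $\phi-\Gamma(\chi\psi_0)$ has one-sided limits of opposite signs at each of these two points.

For small $\eta>0$, solve
$$\psi+\eta\Gamma(\chi\psi)=\psi_0+\eta\phi$$
by a Neumann series. The solution has bounded variation and equals $\psi_0+\eta(\phi-\Gamma(\chi\psi_0))+O(\eta^2)$ uniformly. It is therefore positive on $[0,5)$, negative on $[5,2p)$, and bounded away from zero.

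Put $Y=\chi\psi$ and $Z=Y-\psi$. Then $YZ=0$ and
$$Z-(I+\eta\Gamma)Y=-(\psi_0+\eta\phi).\tag{4.1}$$

Let $a_Y$ and $a_Z$ be the means of $Ye^{-i\omega(\tau-5/2)}$ and $Ze^{-i\omega(\tau-5/2)}$. At $\eta=0$ we have $a_Y-a_Z=1/2$ and
$$2p\,\mathrm{Re}\,a_Y=\frac{\omega^2}2\int_3^8\tau(5-\tau)\,d\tau+O(\omega^4)=-\frac{145}{12}\omega^2+O(\omega^4).$$
For large $p$ this is negative, so $\mathrm{Re}(\bar a_Ya_Z)=|a_Y|^2-\frac12\mathrm{Re}\,a_Y>0$. Fix $p$, and then $\eta$, so that this inequality and the sign pattern of $\psi$ hold.

The inner product of $(a_Y,a_Z)$ with $(a_Z,a_Y)$ is real and positive. Hence some Hermitian positive definite $2\times2$ matrix $B$ maps the first vector to the second.

**(2) The rings.** Let $d$ be a large odd integer. Take as index set the union of
$$\mathcal A=(2/d)\mathbb Z\bmod2p,\qquad\mathcal B=\mathcal A+1/(2d).$$
Define
$$(\hat x_\alpha,\hat u_\alpha)(\tau)=\begin{cases}(Y,Z)(\tau-\alpha),&\alpha\in\mathcal A,\\(Z,Y)(\tau-\alpha),&\alpha\in\mathcal B.\end{cases}$$
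Exactly one member of each pair is nonzero, and this defines a basis $S(\tau)$.

The index $\alpha$ changes status at the times $\alpha+3$ and $\alpha+8$. Since $d$ is odd, exactly one index changes at each multiple of $1/(2d)$. The nonzero member of the pair is negative precisely when $\tau-\alpha\in[0,3)\cup[5,8)$, that is, when $\alpha$ changes status during $(\tau,\tau+3]$. Thus the sign patterns along $S_n=S(n/(2d))$ are those of A1(i) and A1(ii), with $r=6d$.

**(3) The matrix.** On each ring, $\Gamma$ acts as a symmetric circulant matrix. Put
$$M_1=\mathrm{diag}\big(I+\eta\Gamma,\ (I+\eta\Gamma)^{-1}\big).$$
Let $e_{\mathcal A}$ and $e_{\mathcal B}$ have entries $e^{-i\omega\alpha}$ on their own ring and zero on the other. These vectors and their conjugates are orthogonal eigenvectors of $M_1$ of equal length. Let $V$ be their span. By (4.1), the component of $\hat u(\tau)-M_1\hat x(\tau)$ in $V^\perp$ is independent of $\tau$. Call it $q$.

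Define $M$ to act as $M_1$ on $V^\perp$, as $B$ on the span of $e_{\mathcal A},e_{\mathcal B}$, and as $\bar B$ on the conjugate span. Then $M$ is real, symmetric and positive definite, and the bounds on its spectrum do not depend on $d$.

The coefficients of $\hat x$ and $\hat u$ along $e_{\mathcal A},e_{\mathcal B}$ are Riemann sums. Up to $O(1/d)$, they equal
$$e^{i\omega(\tau-5/2)}(a_Y,a_Z)\quad\text{and}\quad e^{i\omega(\tau-5/2)}(a_Z,a_Y).$$
By the choice of $B$, every entry of $\hat u-M\hat x-q$ is $O(1/d)$. Its Euclidean norm is thus $O(d^{-1/2})$. The principal submatrices of $M$ have uniformly bounded inverses, so the basic solution of $S(\tau)$ differs from $(\hat x,\hat u)(\tau)$ by $O(d^{-1/2})$. For large $d$ it has the required signs.

**Theorem 4.2.** *For some $m$ there is a nonempty open set of problems (1.1), with strictly complementary solutions, for which the following holds. On a set of starts $(u_0,t_0)>0$ of positive Lebesgue measure, Algorithm 1 is defined for all $k$ and*
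$$\inf_{k\ge1}\|x_k-x^*\|>0.$$
*Moreover, there are arbitrarily large problems (1.1), with bounded condition number and boundedly many nonzeros per row, for which a uniform random start in $(0,1)^{2m}$ fails in this way with probability at least $1-e^{-c'm}$. Here $c'>0$ is independent of $m$.*

Proof: The finitely many sign conditions of Lemma 4.1 persist under small changes of $(M,q)$. Each tableau entry is, up to sign, a minor of $M$ divided by a principal minor. No minor vanishes identically on symmetric matrices. Hence A1(iii), and also strict complementarity, hold on an open dense set of these nearby problems. Theorem 3.3 gives the first assertion.

Scaling $q,x,u,t$ by a common positive factor preserves the iteration. So for one such problem we may assume that the failing starts have positive measure in the unit cube. On a direct sum of copies of this problem, the iteration acts independently on the copies, and it fails if one copy fails.

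**Theorem 4.3.** *For each $m\ge6$ there are a problem (1.1), whose Hessian is an M-matrix with condition number below $4$, and a number $\varepsilon_0>0$ with the following property. A uniform random start in $(0,1)^{2m}$ gives $x_k\to x^*$ almost surely, but for all large $k$*
$$\Pr\{\|x_k-x^*\|\ge\varepsilon_0\}\ge\exp(-k^\alpha),\qquad\alpha=2^{(5-m)/2}.$$

Proof: Take $M_{jj}=1$ and $M_{j,j\pm2}=-1/4$, with all other entries zero. The spectrum lies in $(1/2,3/2)$. Take $q_1=q_2=-1$, and let the other $q_j$ be small and positive.

For $0\le n\le m-2$, the basis $S_n=\{1,\dots,n\}$ has exactly the wrong indices $n+1$ and $n+2$, and all others are correct. Perturb $M$ slightly so that its off-diagonal entries are negative and A1(iii) holds. Then A1 holds with $r=2$. After a fixed scaling of the problem, the boxes $B_L$ lie in the unit cube for large $L$.

The volume of $B_L$ is at least $2^{-O(L^{\sqrt2})}$. By Theorem 3.3, most starts in it stay at distance at least $\varepsilon_0$ from $x^*$ for $L^{2^{(m-3)/2}(1-o(1))}$ steps. Choose $L=k^{0.55\alpha}$. This number of steps exceeds $k$, and $L^{\sqrt2}=o(k^\alpha)$. Almost sure convergence follows from Theorem 3.5.

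**Remarks:** (i) The dimension in Theorem 4.2 is large and is not made explicit. The boxes $B_L$ have very small volume.

(ii) The results concern exact arithmetic and zero thresholds. They make no claim about the safeguarded hybrid algorithm of [11]. They show that its underlying Newton iteration needs some safeguard even on strictly convex quadratic programs, although it has no spurious attracting cycle there.

(iii) We do not know whether the convergent starts are dense for every problem (1.1).
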